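# One Extra Color Bounds the Substitution Process for Sparse Hessians of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Hessian matrix can be recovered by substitution from $k$ gradient differences when its adjacency graph has a cyclic (now usually called acyclic) $k$-coloring. The number of substitutions behind an entry, and the growth of roundoff error, are governed by the sizes of the bicolored trees. These can be proportional to the order $n$ of the matrix, even for a tridiagonal matrix.

We show that for graphs of bounded degree, one more color always removes the dependence on $n$. If a graph of maximum degree $\Delta\ge2$ has a cyclic $k$-coloring, and $1\le t\le k$, then it has a cyclic $(k+t)$-coloring whose bicolored trees have at most $\Delta^{2k/t+O(\sqrt{k/t})}$ vertices. The new coloring can be found from the old one in expected polynomial time. The leading term $2k/t$ is best possible as $\Delta\to\infty$. Moreover, when $k/t$ is large and $\Delta\ge4k^2$, some patterns force a worst-case error growth of $\Delta^{\Omega(k/t)}$ for every choice of $k+t$ differencing directions.

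## 1. Introduction

Let $H$ be the Hessian of a function $f:R^n\to R$ at a point. A difference of two gradients approximates a product $Hd$. When the sparsity pattern is known, a few products $Hd_1,\dots,Hd_p$ may determine $H$. We describe the pattern by its adjacency graph $G=(V,E)$ and treat all diagonal entries as unknown. Throughout, $\Delta\ge2$ is an integer bound on the degrees of $G$.

Curtis, Powell, and Reid [1974] obtained the directions from a partition of the columns. If $\phi(v)$ is the group, or color, of column $v$, and $h_v\ne0$ is its steplength, then
$$d_r=\sum_{\phi(v)=r}h_ve_v. \tag{1.1}$$
Powell and Toint [1979] used symmetry to reduce the number of groups. They distinguished direct methods, which read off each entry separately, from substitution methods, which use entries already computed.

Both kinds have descriptions in terms of $G$. All our colorings are proper. A *bicolored component* is a component of the subgraph induced by two color classes. Coleman and Moré [1984] showed that direct methods correspond to *path colorings* (star colorings), whose bicolored components are stars. A coloring is *cyclic* if its bicolored components are trees; these are the acyclic colorings of Grünbaum [1973]. Let $\chi_o(G)$ be the least number of colors in a cyclic coloring. Our starting point is the following result of Coleman and Cai [1984].

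**Theorem 1.1.** A partition induces a substitution method if and only if it is a cyclic coloring. If $e$ is an edge of a bicolored tree $T$, and the smaller component of $T-e$ has $a$ vertices, then the least number of substitutions that determines the entry at $e$ is $a-1$.

Their roundoff bound for this entry is proportional to $a$. Thus, writing
$$\tau(\phi)=\text{the largest number of vertices in a bicolored component of }\phi,$$
both quantities are controlled by $\tau(\phi)/2\le n/2$. Coleman and Cai minimize the number of substitutions for a given partition. We ask what can be gained by changing the partition: *how many colors beyond $\chi_o(G)$ are needed to make $\tau$ independent of $n$?*

At least one is needed. A band graph in which every $k\ge2$ consecutive vertices form a clique, with no other edges, has only one $k$-coloring up to renaming. Its bicolored paths have at least $2\lfloor n/k\rfloor$ vertices.

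Earlier work gives two kinds of upper bound. First, one may pass to a direct method. Albertson, Chappell, Kierstead, Kündgen, and Ramamurthi [2004] showed that $2k^2-k$ colors then suffice when $\chi_o(G)=k$, and that $\binom{k+1}2$ may be required. Second, one may disregard $\chi_o(G)$ and color at random. Extending Alon, McDiarmid, and Reed [1991], Aravind and Subramanian [2011] and Bradshaw [2020] showed that, for fixed $m$, $O(\Delta^{1+1/m})$ colors suffice to leave at most $m$ edges in each bicolored component. Neither approach stays close to $\chi_o(G)$ in general.

Two other lines of work are related. For partitions of edges, Merker and Postle [2019] conjectured that a union of $k$ forests splits into $k+1$ forests of bounded diameter, and proved this for $k=2,3$; see also Harris, Su, and Vu [2020]. In our problem, recoloring one vertex affects up to $k-1$ forests at once. For general directions, Amsel et al. [2024] and Musco and Ramesh [2026] study approximation with a prescribed pattern. The latter determine the number of products up to logarithmic factors, a scale on which one extra product is not visible.

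We prove that for bounded $\Delta$ the answer to our question is one. More generally, for $1\le t\le k$, a cyclic $k$-coloring can be converted into a cyclic $(k+t)$-coloring $\psi$ with
$$\tau(\psi)\le\Delta^{2k/t+O(\sqrt{k/t})}.$$
No separators or geometry are assumed, so the result applies to expanders as well as meshes. For planar graphs it gives six colors and trees of size polynomial in $\Delta$, whereas a direct method may need ten colors (Albertson et al. [2004]).

Section 2 proves this bound and draws the consequence for roundoff error. Section 3 shows that the leading term of the exponent is correct for large $\Delta$, and that arbitrary directions can improve it by at most a constant factor. Section 4 gives the algorithm, and Section 5 lists some remaining questions.

## 2. Cyclic Colorings with Small Trees

We write $\mu=k/t$, and dist denotes distance in $G$.

**Theorem 2.1.** There is an absolute constant $C$ with the following property. If $G$ has maximum degree at most $\Delta$ and a cyclic $k$-coloring $\phi$, and $1\le t\le k$, then $G$ has a cyclic $(k+t)$-coloring $\psi$ with
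$$\tau(\psi)\le\Delta^{2\mu+C\sqrt\mu}.$$

The tridiagonal case shows the idea. Label the vertices of a path by
$$0,1,2,3,2,3,4,5,4,5,6,7,\dots$$
Modulo 2, this is the usual coloring, which has one long bicolored tree. Modulo 3, it is a coloring whose bicolored trees have at most four vertices. We have lifted the colors to slowly increasing integers and then changed the modulus.

In general the lift will follow a slowly varying height function, and each new tree will be a piece of an old tree confined to a band of heights. The difficulty is that one height function must serve all $\binom k2$ forests. We will choose it so that no tree can branch much within a band. This leaves so few long paths within bands that a sparse set of vertices can cut them all.

The ingredients have precedents. Cutting along bands is familiar from Baker [1994]. The series in Lemma 2.3 is a form of the iteration of Rubio de Francia [1984]. Alon, Sudakov, and Zaks [2001] used the local lemma to break bicolored cycles in edge colorings with one new color.

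We may assume $k\ge2$, and we take the colors of $\phi$ to be residues modulo $k$. The first lemma uses the same extra colors both to change the modulus and to cut paths.

**Lemma 2.2.** Suppose that $\theta:V\to R$ and $Z\subseteq V$ satisfy the following conditions.

(a) $|\theta(u)-\theta(v)|\le t/2$ for every edge $uv$.

(b) Distinct vertices of $Z$ are at distance greater than 2.

(c) $\theta(v)=\theta(z)$ whenever $z\in Z$ and $\operatorname{dist}(v,z)\le2$.

Then $G$ has a cyclic $(k+t)$-coloring in which every bicolored component is either a star centered in $Z$, or a subtree of a bicolored tree of $\phi$ that avoids $Z$ and on which $\theta$ varies by at most $k+t/2$.

**Proof.** Define integer labels by
$$\ell(v)=\begin{cases}\text{the integer in }[\theta(v),\theta(v)+k)\text{ congruent to }\phi(v)\text{ modulo }k,&v\notin Z,\\ \lceil\theta(v)\rceil+k,&v\in Z,\end{cases}\tag{2.1}$$
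and put $\psi(v)=\ell(v)\bmod(k+t)$.

If $z\in Z$ and $1\le\operatorname{dist}(v,z)\le2$, then (b) and (c) give $1\le\ell(z)-\ell(v)\le k$. Hence no other vertex within distance 2 of $z$ has the color $\psi(z)$.

If $u,v\notin Z$ and $\operatorname{dist}(u,v)\le2$, then (a) gives $|\ell(u)-\ell(v)|<k+t$. For such a pair,
$$\psi(u)=\psi(v)\ \Longrightarrow\ \ell(u)=\ell(v)\ \Longrightarrow\ \phi(u)=\phi(v).\tag{2.2}$$
These two observations show that $\psi$ is proper. The first also shows that a bicolored component containing $z\in Z$ is a star centered at $z$.

Let $K$ be a bicolored component that avoids $Z$. Two vertices of $K$ with the same color are joined in $K$ by a path of even length. By (2.2) they have the same label. Thus $K$ is connected and uses at most two colors of $\phi$, so it is a subtree of a bicolored tree of $\phi$. In particular, $\psi$ is cyclic.

Vertices of $K$ with the same label have heights differing by less than $k$. If $u,v\in K$ have different colors, then $v$ has a neighbor in $K$ with the label of $u$. Hence $|\theta(u)-\theta(v)|\le k+t/2$. •

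We keep the parameters of the construction general, since a second choice will be useful for meshes. Fix $\lambda>1$ and an integer $\rho\ge3$. Let $B$ bound the number of vertices in every ball of radius $2\rho$, and let $\Lambda$ satisfy
$$\sum_{u\in V}\lambda^{-\operatorname{dist}(u,v)}\le\Lambda\qquad(v\in V),$$
where $\lambda^{-\infty}=0$. Put
$$J=1+\left\lceil\frac{(2\mu+5)\rho}{\rho-2}\right\rceil,\qquad Q=\lambda^J,\qquad\Gamma=2\Delta B\Lambda Q.$$
Note that $\Gamma\ge4B\ge4$. Finally, choose an integer $L$ and define $s$ so that
$$48B^3\ln\Gamma\le L\le64B^3\ln\Gamma,\qquad s=2\Delta L\Lambda Q.\tag{2.3}$$

Root each bicolored tree of $\phi$ arbitrarily. A path is *rising* if it lies in one such tree and every step goes from a vertex to its parent in that tree. Let $A(u)$ be the set of vertices on rising paths that start at $u$ and have at most $L$ vertices. It includes $u$. Every edge lies in exactly one bicolored tree, so a nontrivial rising path is determined by its first step and its length. Therefore $|A(u)|\le\Delta L$.

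**Lemma 2.3.** There is a function $w:V\to[1,\infty)$ such that $w(u)\le\lambda w(v)$ for all adjacent $u,v$, and
$$\sum_{u:\,v\in A(u)}w(u)\le2\Delta L\Lambda\,w(v)\qquad(v\in V).\tag{2.4}$$

**Proof.** Define a nonnegative matrix by
$$M_{vu}=\frac1{2\Delta L\Lambda}\sum_{y\in A(u)}\lambda^{-\operatorname{dist}(v,y)}.\tag{2.5}$$
Its column sums are at most $1/2$. Hence $w=\sum_{j\ge0}M^j\mathbf 1$ converges, and $w=\mathbf 1+Mw\ge\mathbf 1$.

If $v$ and $v'$ are adjacent, then $M_{v'u}\le\lambda M_{vu}$ for every $u$. Thus
$$w(v')\le1+\lambda(w(v)-1)\le\lambda w(v).$$
If $v\in A(u)$, then $M_{vu}\ge1/(2\Delta L\Lambda)$. So (2.4) follows from $Mw\le w$. •

Call a set of vertices *flat* if $w(u)\le Qw(v)$ for all $u,v$ in the set. Define
$$S(v)=\{u:\ v\in A(u)\text{ and }w(v)\le Qw(u)\}.$$
Each member of $S(v)$ contributes at least $w(v)/Q$ to the left side of (2.4), so
$$|S(v)|\le s.\tag{2.6}$$
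This bound is linear in $L$. Without the condition on weights, the number of such $u$ could be exponential in $L$.

We use the local lemma in the form proved by Moser and Tardos [2010]. Consider finitely many events determined by finitely many independent variables. Suppose that each shares variables with at most $b$ others and has probability at most $\xi(1-\xi)^b$, where $0<\xi<1$. Then some assignment avoids all the events. Repeatedly resampling the variables of an event that occurs finds such an assignment, with at most $\xi/(1-\xi)$ expected resamplings per event.

**Lemma 2.4.** There is a set $Z$, with pairwise distances greater than $2\rho$, that meets every flat rising path with $L$ vertices.

**Proof.** Mark each vertex independently with probability $1/(2B)$. Let $Z$ consist of the marked vertices that have no other marked vertex within distance $2\rho$. The distance condition holds, and each vertex belongs to $Z$ with probability at least $1/(4B)$.

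Let $P$ be a flat rising path with $L$ vertices. A ball of radius $4\rho$ has at most $B^2$ vertices. We can therefore choose greedily at least $L/B^2$ vertices of $P$ with pairwise distances greater than $4\rho$. Their memberships in $Z$ depend on disjoint sets of marks. Hence
$$\Pr[P\cap Z=\emptyset]\le\exp\bigl(-L/(4B^3)\bigr)\le\Gamma^{-12}.$$

A vertex $v$ lies on at most $\Delta s$ such paths, because the first vertex must belong to $S(v)$ and there are at most $\Delta$ choices of first step. The events for $P$ and $P'$ share a mark only if $P'$ contains one of the at most $LB^2$ vertices within distance $4\rho$ of $P$. The number of these $P'$ is at most
$$LB^2\Delta s=2\Delta^2B^2\Lambda QL^2\le\tfrac12\Gamma^2L^2\le\tfrac12\Gamma^{10}.$$
Here we used $L\le(4B)^3\ln\Gamma\le\Gamma^4$. With $\xi=\Gamma^{-10}$ and $b=\Gamma^{10}/2$, we have $\xi(1-\xi)^b\ge\xi/2\ge\Gamma^{-12}$. The local lemma applies. •

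**Lemma 2.5.** The graph $G$ has a cyclic $(k+t)$-coloring $\psi$ with
$$\tau(\psi)\le s\le128\,\Delta\Lambda QB^3\ln\Gamma.$$

**Proof.** Take $w$ and $Z$ from Lemmas 2.3 and 2.4. The preliminary height
$$g(v)=\frac t2\Bigl(1-\frac2\rho\Bigr)\lfloor\log_\lambda w(v)\rfloor\tag{2.7}$$
changes by at most $\frac t2(1-\frac2\rho)$ along an edge. We modify it to be constant near each vertex of $Z$.

The balls of radius $\rho$ about vertices of $Z$ are disjoint. For $v$ in the ball about $z$, put
$$r(v)=\frac t2\max\{\operatorname{dist}(v,z)-2,\,0\},\qquad\theta(v)=\operatorname{median}\{g(z)-r(v),\ g(v),\ g(z)+r(v)\}.\tag{2.8}$$
Outside these balls, put $\theta=g$. Inside the ball about $z$,
$$|g(v)-g(z)|\le\frac t2\Bigl(1-\frac2\rho\Bigr)\operatorname{dist}(v,z).$$
The right side is at most $r(v)+t$, and it equals $r(v)$ when $\operatorname{dist}(v,z)=\rho$. Consequently $|\theta-g|\le t$ everywhere, and $\theta=g$ at distance exactly $\rho$ from $z$.

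Along an edge inside a ball, each argument of the median changes by at most $t/2$, and so does the median. For an edge not contained in one ball, $\theta=g$ at both ends. This proves condition (a) of Lemma 2.2. Conditions (b) and (c) hold by construction. Let $\psi$ be the resulting coloring.

A star has at most $\Delta+1\le s$ vertices. On a bicolored component $K$ of the second kind, $g$ varies by at most
$$k+\frac t2+2t=\frac t2(2\mu+5).$$
By (2.7), $\log_\lambda w$ varies on $K$ by at most $J$. Thus $K$ is flat.

Let $v$ be the vertex of $K$ nearest the root of a bicolored tree of $\phi$ containing $K$. For $u\in K$, the path in $K$ from $u$ to $v$ is rising, flat, and disjoint from $Z$. It has fewer than $L$ vertices, since otherwise its first $L$ vertices would contradict Lemma 2.4. Hence $K\subseteq S(v)$, and (2.6) gives $|K|\le s$. The bound on $s$ follows from (2.3). •

**Proof of Theorem 2.1.** Take $\lambda=\Delta$ and $\rho=2+\lceil\sqrt\mu\rceil$. At most $\Delta(\Delta-1)^{j-1}$ vertices lie at distance $j\ge1$ from a given vertex. We may therefore take
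$$\Lambda=1+\sum_{j\ge1}(1-1/\Delta)^{j-1}=\Delta+1,\qquad B=\Delta^{2\rho+1}.$$
Since $\mu\ge1$, we have $J=2\mu+O(\sqrt\mu)$ and $B^3=\Delta^{O(\sqrt\mu)}$. Also $\ln\Gamma=O(\mu\ln\Delta)=\Delta^{O(\sqrt\mu)}$. All implied constants are absolute, and Lemma 2.5 gives the result. •

**Corollary 2.6.** Let $G$ have maximum degree at most $\Delta$, and let $k=\chi_o(G)$.

(i) $G$ has a cyclic $(k+1)$-coloring with $\tau$ bounded by a function of $\Delta$ alone.

(ii) If $G$ is planar, it has a cyclic 6-coloring with $\tau\le\Delta^{O(1)}$.

(iii) Suppose that every ball of radius $r\ge1$ has at most $cr^\gamma$ vertices, for integers $c\ge2$ and $\gamma\ge1$. Then $G$ has a cyclic $(k+1)$-coloring with $\tau=O_\gamma(c^5k^\gamma\ln(ck))$.

**Proof.** A greedy coloring of $G^2$ shows that $k\le\Delta^2+1$, which gives (i). Planar graphs have cyclic 5-colorings (Borodin [1979]), which gives (ii).

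For (iii), apply Lemma 2.5 with degree bound $c$ and with $t=1$, $\rho=3$, $B=6^\gamma c$, and $\lambda=1+1/k$. Then $J=6k+16$, so $Q=O(1)$. If $b_r$ is the number of vertices within distance $r$ of $v$, then
$$\sum_u\lambda^{-\operatorname{dist}(u,v)}=(1-\lambda^{-1})\sum_{r\ge0}b_r\lambda^{-r}=O_\gamma(ck^\gamma).$$
Use this bound for $\Lambda$. •

Part (iii) covers stencils on a lattice of fixed dimension. For these, the bound is polynomial in the radius of the stencil.

We turn to accuracy, recalling the argument of Coleman and Cai [1984]. Form the directions (1.1) from $\psi$. Let $ij$ be an edge of a bicolored tree $T$, and suppose that $i$ lies in the smaller component $T_i$ of $T-ij$. For $v\in T$, let $c(v)$ be the color of $T$ other than $\psi(v)$. Then
$$h_ih_jH_{ij}=\sum_{v\in T_i}(-1)^{\operatorname{dist}_T(v,i)}\,h_v\,(Hd_{c(v)})_v,\tag{2.9}$$
because each edge inside $T_i$ contributes twice, with opposite signs. The diagonal is given by $h_vH_{vv}=(Hd_{\psi(v)})_v$. Together with Theorems 1.1 and 2.1, these identities prove the following.

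**Corollary 2.7.** Under the hypotheses of Theorem 2.1, there is a substitution method with $k+t$ directions in which every entry requires fewer than $\Delta^{2\mu+C\sqrt\mu}$ substitutions. If each component of each product $Hd_r$ is in error by at most $\varepsilon$, and (2.9) is evaluated exactly, then each entry is in error by at most
$$\Delta^{2\mu+C\sqrt\mu}\cdot\varepsilon\cdot\frac{\max_v|h_v|}{\min_v|h_v|^2}.$$

## 3. Lower Bounds

With one extra color, Theorem 2.1 allows trees whose size is exponential in $k$. This cannot be avoided, and the coefficient 2 in the exponent is correct.

**Theorem 3.1.** Let $1\le t\le k$ and $\Delta\ge7k$. There is a graph of maximum degree at most $\Delta$, with a cyclic $k$-coloring, for which every cyclic $(k+t)$-coloring $\psi$ satisfies
$$\tau(\psi)\ge\frac1{2k^2}\Bigl(\frac\Delta{2k}\Bigr)^{2\mu-7\sqrt\mu}.$$

**Proof.** Put
$$N=\lfloor\Delta/k\rfloor-1,\qquad q=\left\lceil\frac{k-2\sqrt k-1}t\right\rceil.$$
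Then $N\ge\max\{6,\Delta/(2k)\}$ and $2q-1\ge2\mu-7\sqrt\mu$. If $q\le0$, the assertion is trivial. Assume $q\ge1$, which implies $k\ge3$.

Let $T$ be the complete $N$-ary tree with levels $0,\dots,2q$. Replace each node $x$ by a *block* of vertices $(x,1),\dots,(x,k)$. Join $(x,i)$ to $(y,j)$ when $xy$ is an edge of $T$ and $i\ne j$. The degrees are at most $(k-1)(N+1)\le\Delta$. Coloring by the second coordinate is cyclic, since any two colors induce two disjoint copies of $T$.

Let $\psi$ be a cyclic $(k+t)$-coloring. Two vertices in a nonleaf block have at least $(k-2)N\ge2k\ge k+t$ common neighbors. If they had the same color, two of these neighbors would also share a color, giving a bicolored 4-cycle. Thus each nonleaf block uses $k$ distinct colors and omits exactly $t$.

Fix a path $x_0,\dots,x_{2q-1}$ from the root to level $2q-1$. Let $C_0$ be the set of colors present in all its even-numbered blocks, and define $C_1$ likewise for the odd-numbered blocks. Each set has at least
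$$k+t-qt>2\sqrt k+1$$
members. So there are more than $4k$ pairs $(\alpha,\beta)\in C_0\times C_1$ with $\alpha\ne\beta$.

For such a pair, select the vertex of color $\alpha$ in each even block and the vertex of color $\beta$ in each odd block. These vertices form a path unless two consecutive ones are $(x_j,i)$ and $(x_{j+1},i)$ for some $i$.

If $(x_j,i)$ and $(x_{j+1},i)$ have different colors, then the color of the latter is absent from block $x_j$, because that vertex is adjacent to every other vertex of the block. For each $j$, this can happen for at most $t$ indices $i$. Each such index excludes at most one pair $(\alpha,\beta)$. Since $qt\le k+t\le2k$, at most $(2q-1)t<4k$ pairs are excluded in all. Some pair therefore gives a bicolored path from block $x_0$ to block $x_{2q-1}$.

There are $N^{2q-1}$ blocks at level $2q-1$, and each meets a bicolored component that also meets the root block. There are at most $k(k+t-1)<2k^2$ such components. One of them has at least $N^{2q-1}/(2k^2)$ vertices. •

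A tree with $\tau\ge2$ vertices and degrees at most $\Delta$ has an edge whose smaller side contains at least $(\tau-1)/\Delta$ vertices: take the largest branch at a centroid. Hence, as $\Delta\to\infty$ with $k$ and $t$ fixed, Theorems 2.1 and 3.1 determine the worst-case exponent of $\Delta$ to be
$$2k/t+O(\sqrt{k/t}),$$
both for tree size and for the number of substitutions.

Could directions that do not come from a partition give much smaller errors? Let $D$ be any $n\times p$ matrix of directions, scaled to have entries in $[-1,1]$. Write $\|\cdot\|$ for the largest absolute value of an entry, and define
$$\kappa(D)=\sup_{H\ne0}\frac{\|H\|}{\|HD\|},$$
where $H$ ranges over symmetric matrices with pattern $G$. A matrix with one nonzero diagonal entry shows that $\kappa(D)\ge1$.

Suppose that each entry of $HD$ may be in error by $\varepsilon$. If $\|HD\|\le\varepsilon$, then both $H$ and $-H$ are consistent with zero data. Every recovery rule therefore has worst-case error at least $\kappa(D)\varepsilon$. This standard argument also covers deterministic adaptive choices of directions, by taking the directions chosen when all answers are zero.

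With unit steplengths, Corollary 2.7 supplies $k+t$ directions with $\kappa(D)\le\Delta^{2\mu+C\sqrt\mu}$. The next result limits any improvement.

**Theorem 3.2.** Let $k\ge2$ and $\Delta\ge7k$. Consider graphs of maximum degree at most $\Delta$ that have a cyclic $k$-coloring.

(i) For each $1\le t\le k$, there is such a graph on which every $D$ with $k+t$ columns satisfies
$$\kappa(D)\ge\frac1k\Bigl(\frac\Delta{2k}\Bigr)^{(\mu-9)/8}.$$

(ii) For each number $\kappa_0$, there is such a graph on which every $D$ with $k$ columns satisfies $\kappa(D)\ge\kappa_0$.

The proof borrows a principle from the statics of frameworks (see Crapo and Whiteley [1982]): the resultant of the loads on one side of a cut must be carried by the edges crossing it.

**Proof.** Let $N=\lfloor\Delta/k\rfloor-1$. Suppose that integers $0\le t<k$ and $m\ge1$ satisfy
$$\binom{k-t}2>(2m+1)kt.\tag{3.1}$$
We construct a graph on which every $D$ with $p=k+t$ columns satisfies
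$$\kappa(D)\ge N^{m/2}/k.\tag{3.2}$$
For $t=0$, every $m$ is allowed, so this proves (ii). For (i) we may assume $\mu>9$, and we take $m=\lfloor(\mu-5)/4\rfloor\ge(\mu-9)/4$. Condition (3.1) then holds because
$$\binom{k-t}2\ge\frac{(k-t)(k-2t)}2>\frac{\mu-3}2\,kt\ge(2m+1)kt.$$

Take two complete $N$-ary trees of depth $m$. Direct the first toward its root and the second away from its root. Add an arc from the first root to the second, obtaining an oriented tree $T$. Replace each node $x$ by a clique $(x,1),\dots,(x,k)$, again called a block. For each arc $x\to y$, join $(x,j)$ to $(y,i)$ whenever $i<j$.

The degrees are at most $(k-1)(N+1)\le\Delta$. Color by the second coordinate. In the subgraph induced by two colors, contracting the edge inside each block gives $T$, with no parallel edges. The coloring is therefore cyclic. Call the $\binom k2$ edges between the two root blocks *central*.

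Fix $D$ with $\kappa=\kappa(D)<\infty$, and write its rows as $a_v^T$. If $c$ is a vector supported on one block, then $H=cc^T$ has the required pattern. Applying the definition of $\kappa$ to this matrix gives
$$\|c\|\le\kappa\Bigl\|\sum_vc_va_v\Bigr\|.\tag{3.3}$$
In particular, the $k$ vectors of each block are linearly independent.

Fix a directed path $P$ from a leaf of the first tree to a leaf of the second. Let $W$ be the union of its blocks, so that $\nu=|W|=(2m+2)k$. Let $\mathcal S$ be the space of symmetric matrices with the given pattern that are supported on $W\times W$. Counting vertices and edges gives
$$\dim\mathcal S=k\nu-\binom k2.$$

Let $\mathcal E$ be the space of $n\times p$ matrices $Y$ whose rows vanish outside $W$ and for which $D^TY$ is symmetric. As the rows of $Y$ in one block vary, $D^TY-Y^TD$ ranges over the span of the matrices $a_vy^T-ya_v^T$, with $v$ in that block and $y\in R^p$. Extending the $k$ vectors $a_v$ to a basis shows that this span has dimension $\binom k2+kt$. Thus
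$$\dim\mathcal E\le p\nu-\binom k2-kt.$$
The map $H\mapsto HD$ sends $\mathcal S$ into $\mathcal E$, and it is injective because $\kappa<\infty$. Its image has codimension at most
$$t\nu-kt=(2m+1)kt.\tag{3.4}$$

Let $X$ and $X'$ be the first and last blocks of $P$. The spans of their vectors intersect in a space $U$ of dimension at least $k-t$. The skew-symmetric $p\times p$ matrices $\omega$ with columns in $U$ form a space of dimension at least $\binom{k-t}2$. For each such $\omega$, there is a unique matrix $Y(\omega)$, with rows $y_v^T$ vanishing outside $X\cup X'$, such that
$$\sum_{v\in X}a_vy_v^T=\omega,\qquad\sum_{v\in X'}a_vy_v^T=-\omega.$$
This matrix depends linearly on $\omega$. It belongs to $\mathcal E$, since $D^TY(\omega)=0$. Applying (3.3) to each column gives $\|Y(\omega)\|\le\kappa\|\omega\|$.

By (3.1) and (3.4), we can choose $\omega$ with $\|\omega\|=1$ and a matrix $H^P\in\mathcal S$ such that $H^PD=Y(\omega)$. Sum $a_vy_v^T-y_va_v^T$ over the vertices in blocks of the first tree. The sum is $\omega-\omega^T=2\omega$. On the other hand, $y_v=\sum_uH^P_{vu}a_u$, and the terms with both indices in the first tree cancel by symmetry. Hence
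$$2\omega=\sum_{vu\text{ central}}H^P_{vu}\,(a_va_u^T-a_ua_v^T),$$
where $v$ is the end in the first root block. The entries of each matrix in parentheses have absolute value at most 2. Therefore
$$\sum_{e\text{ central}}|H^P_e|\ge1.\tag{3.5}$$

Now pair the leaves of the two trees, obtaining $N^m$ paths with distinct end blocks. By (3.5), some central edge $e$ satisfies $\sum_P|H^P_e|\ge N^m/k^2$. Choose signs so that the entries at $e$ add without cancellation in $H=\sum_P\pm H^P$. The matrices $H^PD$ are supported on disjoint sets of rows, so $\|HD\|\le\kappa$. It follows that
$$N^m/k^2\le\|H\|\le\kappa\|HD\|\le\kappa^2,$$
which is (3.2). •

For $\Delta\ge4k^2$ and $\mu\ge18$, part (i) gives $\kappa(D)\ge\Delta^{(\mu-17)/16}$. In this range, the best error growth that can be guaranteed with $k+t$ arbitrary directions is therefore $\Delta^{\Theta(k/t)}$, and substitution attains it. Part (ii) shows that the one extra direction remains necessary when partitions are abandoned.

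## 4. Algorithms

Finding a minimum cyclic coloring is NP-hard (Coleman and Cai [1984]). Our construction does not require a minimum coloring, so it can be applied to the output of any heuristic. We use the parameters from the proof of Theorem 2.1.

```
Algorithm shrink_trees(G, φ, t)
  root each bicolored tree of φ and form the sets A(u)
  form M by (2.5) and solve (I − M)w = 1
  list the flat rising paths with L vertices
  mark each vertex independently with probability 1/(2B)
  Z ← marked vertices with no other mark within distance 2ρ
  while some listed path P misses Z do
    resample the marks within distance 2ρ of P
    recompute Z
  od
  compute g, θ and ℓ by (2.7), (2.8) and (2.1)
  return ψ = ℓ mod (k + t)
end shrink_trees
```

**Theorem 4.1.** Given a graph of maximum degree at most $\Delta\le n$, a cyclic $k$-coloring with $k\le n$, and $1\le t\le k$, algorithm *shrink_trees* returns a coloring as in Theorem 2.1 in expected time polynomial in $n$. The polynomial does not depend on $k$, $t$, or $\Delta$.

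**Proof.** Correctness was proved in Section 2. The integers $B,\Lambda,Q,L$ have $O(n\log n)$ bits. A rising path has at most $n$ vertices, however large $L$ may be, so the sets $A(u)$ can be listed in polynomial time.

The entries of $M$ are rational, with common denominator $2\Delta^{n+1}L\Lambda$. Thus $w$ can be computed exactly in polynomial time. Flatness, the integer parts in (2.7), and the labels are then obtained by exact rational arithmetic and comparisons.

There are at most $n\Delta$ listed paths. By the estimates in Lemma 2.4 and the theorem of Moser and Tardos, the expected number of passes through the loop is at most $n\Delta$. Each pass takes expected polynomial time. •

The recoloring depends only on the pattern and is performed once. Each Hessian can then be recovered by the procedures *grow_tree* and *solve_tree* of Coleman and Cai, with their storage bound unchanged. The constants in our analysis are large, and we have not tested the algorithm numerically.

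## 5. Concluding Remarks

For patterns of bounded degree, one additional gradient difference removes the factor $n$ from the substitution count and from the roundoff bound. With $t$ additional differences, where $1\le t\le k$, the worst-case exponent of $\Delta$ is $2k/t+O(\sqrt{k/t})$ as $\Delta\to\infty$.

A few dense rows can be accommodated at a cost of one color each. Remove their vertices, recolor the remaining graph, and give each removed vertex a color of its own. Every new bicolored component is a star and needs no substitution.

Three questions remain. For arbitrary directions, our results place the leading coefficient of $k/t$ between $1/8$ and $2$; what is its value? Do five colors suffice to bound $\tau$ for planar graphs of bounded degree? Finally, if $p$ arbitrary directions determine a pattern of bounded degree in exact arithmetic, do some $p+1$ directions determine it with error growth independent of $n$? Theorem 2.1 answers the last question when the original directions come from a partition.

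Small trees also help with parallel recovery. Coleman and Cai observed that different bicolored trees can be processed independently. After recoloring, each of these tasks has size bounded in terms of $k$ and $\Delta$. By (2.9), an error in one component of one product affects only one tree or one diagonal entry.
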